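# Test Set Bounds for Relational Data with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relational data the errors of a classifier on linked datapoints are correlated, so test set bounds for independent samples do not apply. Dhurandhar and Dobra proved a bound that tightens as the strength of dependence $d$ decreases. On a large connected test set, however, it says nothing about deviations below $d$. In this paper we determine the best possible exponent in their setting, under a weaker assumption than theirs. For losses in $[0,1]$, the hold-out error exceeds the generalization error by $t$ with probability at most $e^{-NI(t)}$, for every sample size $N$. The rate $I$ is explicit, is positive for all $t>0$ and $d<1$, and cannot be increased. This rate was known as a large deviation limit for binary urn processes; a renewal identity turns it into an inequality with no prefactor. We also give an exponent $\mathcal E$ that accounts for the sizes of the connected components. The worst-case probability is $\exp(-\mathcal E-O(1+\sqrt{\mathcal E}))$, uniformly over all component sizes and down to arbitrarily small deviations.

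Categories and Subject Descriptors: H.2.8 [**Database Management**]: Data Mining

Additional Key Words and Phrases: Statistical Relational Learning, distribution-free bounds, urn processes, renewal sequences

## 1. INTRODUCTION

Statistical Relational Learning deals with data whose points are linked, such as web pages, publications or members of a social network. A classifier for such data is usually judged by its error on a test set. A distribution-free test set bound says how far this error can be from the generalization error.

For independent data the answer is due to [Hoeffding 1963], whose relative entropy inequality holds at every sample size and has the best possible exponent. [León and Perron 2004] obtained a bound with the same two properties for reversible Markov chains. For data with a dependency graph there are the bounds of [Janson 2004; Ralaivola et al. 2009; Dhurandhar and Dobra 2011], which record which points interact but not how strongly.

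Our starting point is the main theorem of [Dhurandhar and Dobra n.d.], which does use the strength $d$ of the interaction. For $N$ losses in $[0,1]$ forming $k$ independent subsets, it bounds the probability of a deviation $t>(N-k)d/N$ by
$$2\exp\big(-2(Nt-(N-k)d)^2/N\big).$$
When $k$ is small, the resulting confidence interval does not shrink to a point as $N$ grows.

For zero-one losses their model is the correlated Bernoulli process of [Drezner and Farnum 1993], whose fluctuations change character at $d=1/2$ [Heyde 2004]. This is a linear urn process, and in the symmetric case it is the elephant random walk. Two kinds of tail estimate are known for such processes.

The first kind comes from martingale inequalities [Azuma 1967]; see [Kuba and Sulzbach 2017; Dasgupta 2022; Shi et al. 2024; Peres and Qin 2026]. These apply to finite samples, and the last two give exponential decay at fixed deviations with unspecified constants. They do not identify the best exponent.

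The second kind is asymptotic. Large deviation rates for linear urns were found by [Flajolet et al. 2005; Bryc et al. 2009; Franchini 2017], and [Fatras 2026] treats the multidimensional elephant walk. [Bertoin and Mallein 2024] found precise asymptotics for the corresponding exponential moments, in the language of reinforced branching processes. [Guérin et al. 2024] found the tails of the superdiffusive limit law, and [Fan et al. 2026] study moderate and precise large deviations. A limit theorem, however, gives no guarantee for a test set of a given size.

In this paper we prove a bound that holds at every sample size and has the exact exponent. It covers all bounded losses, and it replaces the exact regression assumption of Dhurandhar and Dobra by a covariance inequality. The rate function itself is not new. What is new, to our knowledge, is the two-sided finite-sample inequality (5), the test set bounds that follow from it, and a matching lower bound that is uniform in the component sizes and in the scale of the deviation.

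Section 2 fixes notation. Section 3 defines strength of dependence, and Section 4 states the assumptions. Section 5 contains the results, whose longer proofs are in the appendix. Section 6 compares the bounds, Section 7 treats effective sample size, and Section 8 lists what remains open.

## 2. PRELIMINARIES

**Relational data:** The $N$ test points are divided into mutually independent subsets $T_1,\dots,T_k$ of sizes $m_1,\dots,m_k$. Typically these are the connected components of the data graph.

**Loss:** The loss of a fixed classifier on the $i$th point is a bounded random variable $Z_i$, and $\bar Z=\frac1N\sum_i Z_i$. A loss with range $[0,M]$ can be divided by $M$, so in statements about classifiers we take $M=1$.

**Generalization Error (GE):** This is the expected loss, taken to be the same at every test point.

**Hold-out Error (HE):** This is the average test loss $\bar Z$.

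We write $\bar\mu=1-\mu$ and $x_+=\max(x,0)$. The relative entropy between Bernoulli laws with means $x$ and $\mu$ is $kl(x\|\mu)$.

## 3. STRENGTH OF DEPENDENCE

Consider the variables $Z_1,\dots,Z_m$ of one subset, and put $S_n=Z_1+\dots+Z_n$. Dhurandhar and Dobra require
$$E[Z_{n+1}\mid Z_1,\dots,Z_n]=d\,\frac{S_n}{n}+(1-d)E[Z_{n+1}],\qquad 1\le n<m. \tag{1}$$
We say instead that the subset has *strength of dependence at most* $d$ if, for $1\le n<m$ and every continuous nondecreasing $\varphi$,
$$\mathrm{Cov}\big(Z_{n+1},\varphi(S_n)\big)\le d\,\mathrm{Cov}\big(S_n/n,\varphi(S_n)\big). \tag{2}$$

Condition (1) implies (2) with equality. The covariance on the right of (2) is nonnegative, so (2) stays true when $d$ is increased, and an upper estimate of $d$ is enough. Condition (2) is also preserved when one affine map, increasing or decreasing, is applied to all the variables.

The difference matters for exchangeable data. If $\mathrm{Var}\,Z_1=\sigma^2>0$, then (1) gives $\mathrm{Cov}(Z_2,Z_1)=d\sigma^2$ and $\mathrm{Cov}(Z_3,Z_1)=d(1+d)\sigma^2/2$. Three or more nonconstant exchangeable variables can therefore satisfy (1) only with $d\in\{0,1\}$.

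In contrast, every exchangeable subset satisfies (2) for some least $d\in[0,1]$. Indeed, swapping $Z_1$ and $Z_{n+1}$ gives
$$2E[(Z_{n+1}-Z_1)\varphi(S_n)]=E\big[(Z_{n+1}-Z_1)\big(\varphi(S_n)-\varphi(S_n+Z_{n+1}-Z_1)\big)\big]\le0,$$
and by symmetry this is (2) with $d=1$.

## 4. SETUP

### 4.1 Assumption 1

Each subset $T_r$ has an ordering in which (2) holds with a parameter $d_r\in[0,1]$.

### 4.2 Assumption 2

The variables within a subset have a common mean. If (1) holds with $d>0$, this is automatic: taking expectations gives $E[Z_{n+1}]=E[S_n]/n$.

### 4.3 The Reference Process

Fix $d\in[0,1]$ and $\mu\in(0,1)$. Let $B_1$ be Bernoulli with mean $\mu$. Given the past, let $B_{n+1}=B_n+1$ with probability
$$p_n(B_n),\qquad\text{where }p_n(x)=(1-d)\mu+dx/n,$$
and let $B_{n+1}=B_n$ otherwise. This is the process of [Drezner and Farnum 1993], and its increments satisfy (1). Put
$$K_m(h)=K_m^{d,\mu}(h)=\log E\,e^{h(B_m-m\mu)}.$$
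The law of $B_m$, and hence $K_m$, can be computed in $O(m^2)$ arithmetic operations.

For $h\ge0$ and $d>0$ define
$$L(h)=\frac{\bar\mu h}{d}-\log\int_0^1\Big(1+(e^h-1)u^{-d}\Big)^{\bar\mu(1-d)/d}\,\mathrm du, \tag{3}$$
and for $d=0$ let $L=K_1$. Finally, let
$$I_{d,\mu}(t)=\sup_{h\ge0}\{ht-L(h)\},\qquad \kappa=\log\Big(1+\frac{d\bar\mu}{\mu}\Big).$$

## 5. RESULTS

We begin with the general inequality and its independent case. We then specialize it to relational classification and show that it is optimal. Theorems 1, 3 and 4 are proved in the appendix.

**THEOREM 1.** *Suppose Assumptions 1 and 2 hold. Let the variables of $T_r$ take values in $[a_r,a_r+\ell_r]$ and have mean $a_r+\ell_r\mu_r$, with $0<\mu_r<1$. Then for every $t>0$,*
$$P[\bar Z-E\bar Z\ge t]\le e^{-\mathcal E(t)},\qquad \mathcal E(t)=\sup_{h\ge0}\Big\{hNt-\sum_{r=1}^kK^{d_r,\mu_r}_{m_r}(h\ell_r)\Big\}. \tag{4}$$
*Moreover, for all $d\in[0,1]$, $\mu\in(0,1)$, $m\ge1$ and $h\ge0$,*
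$$mL(h)-\kappa\ \le\ K_m(h)\ \le\ K_1(h)+(m-1)L(h)\ \le\ mL(h). \tag{5}$$
*The lower tail satisfies (4) with each $\mu_r$ replaced by $1-\mu_r$.*

A subset with $\mu_r\in\{0,1\}$ is constant and contributes nothing to the sum. Inequality (5) determines the worst-case moment generating function of a subset up to the factor $e^\kappa$, which depends on neither $m$ nor $h$.

**COROLLARY 1.** *If the variables lie in $[0,1]$ and have mean $\mu$, and either $k=N$ or all $d_r=0$, then $\mathcal E(t)=N\,kl(\mu+t\|\mu)$ for $0<t\le\bar\mu$.*

In these cases the sum in (4) is $NK_1(h)$, and we recover the relative entropy form of Hoeffding's inequality.

**THEOREM 2.** *Let the losses lie in $[0,1]$, have mean $GE=\mu\in(0,1)$, and satisfy Assumption 1 with a single parameter $d$. For all subset sizes and all $t>0$,*
$$P[HE-GE\ge t]\le e^{-\mathcal E(t)}\le e^{-NI_{d,\mu}(t)},\qquad P[GE-HE\ge t]\le e^{-NI_{d,1-\mu}(t)}. \tag{6}$$
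*In addition, $\mathcal E(t)\le NI_{d,\mu}(t)+k\kappa$.*

PROOF. Summing (5) over the subsets gives $NL-k\kappa\le\sum_rK_{m_r}\le NL$. Substitute this in (4). □

As in the independent case, the values of $\mu$ that (6) does not reject form a confidence set for $GE$. There are also closed forms. For $0<\theta\le1$ let
$$v_d(\theta)=\int_0^1\max(u,\theta)^{-2d}\,\mathrm du=\frac{1-2d\,\theta^{1-2d}}{1-2d},$$
with $v_{1/2}(\theta)=1+\log(1/\theta)$. For $1/2<d<1$ let $\nu=(1-d)/d$ and
$$C_{d,\mu}=\frac{\bar\mu\,\Gamma(1-\nu)\,\Gamma(1+\mu\nu)}{\Gamma(1-\bar\mu\nu)},\qquad c_{d,\mu}=(1-d)\Big(\frac d{C_{d,\mu}}\Big)^{d/(1-d)}.$$

**COROLLARY 2.** *In the setting of Theorem 2, for every $t>0$ and $0<\theta\le1$,*
$$P[|HE-GE|\ge t]\le2\exp\left(-\frac{2\big(Nt-(N-k)d\,\theta^{1-d}\big)_+^2}{k+(N-k)v_d(\theta)}\right). \tag{7}$$
*If $1/2<d<1$, then for every $t>0$,*
$$P[HE-GE\ge t]\le\exp\big(-c_{d,\mu}\,N\,t^{1/(1-d)}\big). \tag{8}$$
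*As $t\downarrow0$,*
$$I_{d,\mu}(t)\sim\begin{cases}(1-2d)\,t^2/(2\mu\bar\mu),&d<1/2,\\ t^2/\big(4\mu\bar\mu\log(1/t)\big),&d=1/2,\\ c_{d,\mu}\,t^{1/(1-d)},&1/2<d<1.\end{cases} \tag{9}$$

PROOF. By (5), $\sum_rK_{m_r}\le kK_1+(N-k)L$. Hoeffding's lemma gives $K_1(h)\le h^2/8$, and Lemma 3(a) of the appendix gives $L(h)\le d\theta^{1-d}h+v_d(\theta)h^2/8$. Optimizing over $h$ for each tail proves (7).

Lemma 3(b) gives $L(h)\le C_{d,\mu}h^{1/d}$ for $1/2<d<1$, and optimizing over $h$ proves (8).

Since $L$ is convex, vanishes at $0$ and is positive for $h>0$, the maximizer of $ht-L(h)$ tends to $0$ with $t$. We may therefore bound $L$ above and below by $(1\pm\epsilon)$ times its asymptotic form in Lemma 3(b). Maximizing and letting $\epsilon\to0$ gives (9). □

The choice $\theta=1$ in (7) is exactly the relational bound of Dhurandhar and Dobra. For $d<1$ and $t\le1$, the choice $\theta=t^{1/(1-d)}$ gives exponential decay in $N$, however small $t$ is. For $d<1/2$, letting $\theta\to0$ gives $2e^{-2(1-2d)Nt^2}$.

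We now show that the exponent in Theorem 2 cannot be improved, even under the stronger condition (1).

**THEOREM 3.** *Fix $d,\mu\in(0,1)$ and $0<t_0<\bar\mu$. There is a constant $C=C(d,\mu,t_0)$ with the following property. For all $k$ and all $m_1,\dots,m_k$, there are zero-one losses with mean $\mu$ that satisfy (1) in each subset and for which*
$$P[HE-GE\ge t]\ \ge\ \exp\Big(-\mathcal E(t)-C\sqrt{\mathcal E(t)}-C\Big)\qquad\text{for all }0<t\le t_0.$$

Thus the logarithm of the worst-case probability is $-(1+o(1))\mathcal E(t)$ whenever $\mathcal E(t)\to\infty$, however the subset sizes and $t\le t_0$ vary. Taking $k=1$ shows that $I_{d,\mu}(t)$ cannot be increased in (6) at any $t<\bar\mu$, even at the price of a subexponential prefactor. By (9), the constant in (8) is then also best possible.

The general theorem of Dhurandhar and Dobra allows the ranges to differ within a subset. Theorem 1 applies to an interval containing all of them, but this is wasteful if they differ greatly. For that case we add a refinement of the martingale method. Write $Z_{r,i}$ for the $i$th variable of $T_r$, and put
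$$w_{r,i}=\prod_{n=i}^{m_r-1}(1+d_r/n).$$

**THEOREM 4.** *Suppose Assumption 1 holds and $Z_{r,i}$ lies in an interval of length $\ell_{r,i}\le\delta$. For all integers $1\le j_r\le m_r$ and all $t>0$,*
$$P[|\bar Z-E\bar Z|\ge t]\le2\exp\left(-\frac{2\big(Nt-\delta\sum_r(j_r-1)d_rw_{r,j_r}\big)_+^2}{\sum_{r,i}w_{r,\max(i,j_r)}^2\,\ell_{r,i}^2}\right).$$

The choice $j_r=m_r$ gives Theorem 1 of Dhurandhar and Dobra in full. The choice $j_r=\lceil\theta m_r\rceil$ has $w_{r,j_r}\le e\theta^{-d_r}$. For small $\theta$ it therefore gives exponential decay at any fixed $t>0$, provided the $d_r$ stay away from $1$.

## 6. COMPARISON OF BOUNDS

Table I shows the order of the exponent in each bound on one connected subset.

| Bound | $0<d<1/2$ | $d=1/2$ | $1/2<d<1$ |
|---|---|---|---|
| STB | no bound | no bound | no bound |
| MTB | $Nt^2$ | $Nt^2/\log N$ | $N^{2-2d}t^2$ |
| OTB | $Nt^2$ | $Nt^2/\log(1/t)$ | $Nt^{1/(1-d)}$ |

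Table I. Exponents for $k=1$, a small fixed $t<d$ and large $N$, up to factors depending on $d$ and $\mu$.

### 6.1 Strength of Dependence Test Bound (STB)

This is the bound of [Dhurandhar and Dobra n.d.].

**Applicability:** It is a closed formula. It requires the equality (1) and $t>(N-k)d/N$.

**Tightness:** If $d>0$ and $k<N$, its exponent is strictly smaller than $\mathcal E(t)$ wherever it applies. This follows from (5) and Lemma 3(a) with $\theta=1$, because $\bar\mu<1$.

### 6.2 Martingale Test Bound (MTB)

This is Azuma's inequality for the standard urn martingale, which is the case $j_r=1$ of Theorem 4.

**Applicability:** It is easy to evaluate and covers every $t>0$.

**Tightness:** For $d\ge1/2$ its exponent is sublinear in $N$. Discarding an initial part of the sample restores exponential decay; compare [Peres and Qin 2026, Lemma 2.5]. Theorem 4 is an explicit version of that device. For a common range, each choice of the $j_r$ amounts to an upper estimate of $K_{m_r}$, so none gives an exponent above $\mathcal E(t)$.

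### 6.3 Optimal Exponent Test Bound (OTB)

This is Theorem 2.

**Applicability:** The rate $I_{d,\mu}$ requires one integral and one concave maximization. Neither the ordering nor the subset sizes need to be known. With many small subsets, $\mathcal E$ should be used instead.

**Tightness:** The exponent is optimal by Theorem 3. For an example take $k=1$, $N=1000$, $d=\mu=1/2$ and $t=0.4$. The STB does not apply, the MTB has exponent below $43$, and the best $\theta$ in (7) gives about $44$. At $h=\log2$, formula (3) gives
$$e^{-L(h)-h/2}=\frac34-\frac{\log(3+2\sqrt2)}{8\sqrt2}=0.59419\ldots,$$
so the OTB has exponent above $103$.

## 7. BOUNDS ON EFFECTIVE SAMPLE SIZE

The effective sample size [Jensen and Neville 2002] is the size of an independent sample that is as informative as the relational one. Dhurandhar and Dobra asked for a lower bound on it that depends on $d$.

To make the notion precise, fix $d$ and the subset sizes. Let $\gamma$ be the largest number such that
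$$E\,e^{h(HE-GE)}\le e^{h^2/(8\gamma)}$$
for all real $h$ and all losses as in Theorem 2, with any mean. Hoeffding's bound then holds with $\gamma$ in place of $N$.

The variance of $B_m$ is $\mu\bar\mu V_m$, where $V_1=1$ and $V_{n+1}=(1+2d/n)V_n+1$. Solving this recursion, and comparing with the martingale weights, we have
$$V_m=\sum_{i=1}^m\prod_{n=i}^{m-1}\Big(1+\frac{2d}n\Big),\qquad \sum_{i=1}^m\prod_{n=i}^{m-1}\Big(1+\frac dn\Big)^2\le2V_m. \tag{10}$$
The inequality holds because $(1+d/n)^2/(1+2d/n)\le(n+1)^2/(n(n+2))$, and the product of the right-hand sides over $n\ge1$ is $2$. It follows that
$$\frac{N^2}{2\sum_rV_{m_r}}\le\gamma\le\frac{N^2}{\sum_rV_{m_r}}.$$
The lower bound comes from (10) and inequality (16) of the appendix with $j=1$. The upper bound comes from comparing second derivatives at $h=0$ for the reference process with $\mu=1/2$. For one subset, $\gamma$ has order $N$, $N/\log N$ or $N^{2-2d}$ according as $d$ is below, at or above $1/2$.

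This single number understates what the sample says about larger deviations. Equating $\mathcal E(t)$ with the exponent in Corollary 1 gives the effective size at deviation $t$:
$$\gamma(t)=\frac{\mathcal E(t)}{kl(\mu+t\|\mu)}\ \ge\ N\,\frac{I_{d,\mu}(t)}{kl(\mu+t\|\mu)}.$$
For every $d<1$ and fixed $0<t<\bar\mu$, this is a positive fraction of $N$.

## 8. CONCLUSION

We have found the optimal exponent for test set bounds at a given strength of dependence and shown that it is valid at every sample size. The bound strengthens that of Dhurandhar and Dobra and needs a weaker assumption.

Some questions remain. We do not claim optimality when the ranges differ within a subset. The term $\sqrt{\mathcal E}$ in Theorem 3 can probably be reduced, and $\gamma$ is determined only up to a factor of two. Finally, as in the earlier work, $d$ is treated as known. A guarantee that also accounts for estimating $d$ from the data would be useful.

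## REFERENCES

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Math. J. 19*, 357–367.

Bentkus, V. 2004. On Hoeffding's inequalities. *Ann. Probab. 32*, 1650–1673.

Bertoin, J. and Mallein, B. 2024. Reinforced Galton–Watson processes I: Malthusian exponents. *Random Structures Algorithms*.

Bryc, W., Minda, D., and Sethuraman, S. 2009. Large deviations for the leaves in some random trees. *Adv. Appl. Probab. 41*, 845–873.

Dasgupta, A. 2022. Azuma-Hoeffding bounds for a class of urn models. arXiv:2210.17059.

Dhurandhar, A. and Dobra, A. 2011. Distribution free bounds for relational classification. *Knowledge and Information Systems*.

Dhurandhar, A. and Dobra, A. n.d. Test set bounds for relational data that vary with strength of dependence.

Drezner, Z. and Farnum, N. 1993. A generalized binomial distribution. *Comm. Statist. Theory Methods 22*, 3051–3063.

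Fan, X., Liang, S., and Ma, D. 2026. Cramér-type moderate deviations and precise large deviations for the elephant random walk with random step sizes. arXiv:2610.26928.

Fatras, J.-L. 2026. Large deviations and convexity transition for the multidimensional elephant random walk. arXiv:2611.24132.

Flajolet, P., Gabarró, J., and Pekari, H. 2005. Analytic urns. *Ann. Probab. 33*, 1200–1233.

Flajolet, P. and Sedgewick, R. 2009. *Analytic Combinatorics*. Cambridge University Press.

Franchini, S. 2017. Large deviations for generalized Polya urns with arbitrary urn function. *Stochastic Process. Appl. 127*, 3372–3411.

Guérin, H., Laulin, L., Raschel, K., and Simon, T. 2024. On the limit law of the superdiffusive elephant random walk. arXiv:2409.06836.

Heyde, C. 2004. Asymptotics and criticality for a correlated Bernoulli process. *Aust. N. Z. J. Stat. 46*, 53–57.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA 58*, 13–30.

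Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms 24*, 234–248.

Jensen, D. and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*. 259–266.

Kuba, M. and Sulzbach, H. 2017. On martingale tail sums in affine two-color urn models with multiple drawings. *J. Appl. Probab. 54*, 96–117.

Kürsten, R. 2016. Random recursive trees and the elephant random walk. *Phys. Rev. E 93*, 032111.

León, C. and Perron, F. 2004. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab. 14*, 958–970.

Peres, Y. and Qin, S. 2026. Transition probabilities of step-reinforced random walks. arXiv:2604.07227.

Ralaivola, L., Szafranski, M., and Stempfel, G. 2009. Chromatic PAC-Bayes bounds for non-iid data. In *AISTATS*.

Shao, Q.-M. 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab. 13*, 343–356.

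Shi, J., Yu, Z., and Miao, Y. 2024. Large deviation inequalities for the nonlinear unbalanced urn model. arXiv:2409.07800.

## A. PROOFS

We use two classical facts.

*Hoeffding's lemma* [Hoeffding 1963]: if $X$ lies in an interval of length $\ell$, then $\log E e^{h(X-EX)}\le h^2\ell^2/8$.

*Pringsheim's theorem* [Flajolet and Sedgewick 2009, Theorem IV.6]: a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive point of its circle of convergence. Hence, if such a series continues analytically along $[0,R)$, it converges there to that continuation.

### A.1 Proof of Theorem 1

We first show that the reference process is the worst case. The reduction to two-point steps follows [Hoeffding 1963; Bentkus 2004], and the use of a covariance inequality in the induction follows [Shao 2000].

**LEMMA 1.** *Let $Z_1,\dots,Z_m\in[0,1]$ have mean $\mu$ and satisfy (2). Then $Ef(S_m)\le Ef(B_m)$ for every convex $f\in C^2[0,m]$.*

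PROOF. For $m=1$, bound $f$ by its chord. Suppose the claim holds for $n$, and let $f$ be convex on $[0,n+1]$. The function $g(x)=f(x+1)-f(x)$ is nondecreasing on $[0,n]$. By convexity and then (2),
$$Ef(S_{n+1})\le E[f(S_n)+Z_{n+1}g(S_n)]\le E[f(S_n)+p_n(S_n)g(S_n)].$$
Put $\tilde f=f+p_ng$. On $[0,n]$ we have $0\le p_n\le1$, so
$$\tilde f''(x)=(1-p_n(x))f''(x)+p_n(x)f''(x+1)+\frac{2d}ng'(x)\ge0.$$
The induction hypothesis gives $E\tilde f(S_n)\le E\tilde f(B_n)=Ef(B_{n+1})$. □

Rescale $T_r$ to $[0,1]$ and apply Lemma 1 to $f(x)=e^{h\ell_rx}$. Independence of the subsets and Markov's inequality give (4). Reflecting the variables gives the lower tail.

It remains to prove (5). It is trivial for $h=0$. For $d=0$ we have $K_m=mK_1$. For $d=1$ it follows from $L(h)=\bar\mu h$ and $Ee^{hB_m}=\mu e^{mh}+\bar\mu$. So let $0<d<1$ and $x=e^h>1$. Put
$$\nu=\frac{1-d}d,\qquad \alpha_1=\mu\nu,\qquad\alpha_0=\bar\mu\nu,$$
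$$G_n=E\,x^{B_n},\qquad A_{i,n}=E[x^{B_n}\mid B_1=i]\quad(i=0,1).$$
Let $A_i(z)=\sum_{n\ge1}A_{i,n}z^{n-1}$ and $G(z)=\sum_{n\ge1}G_nz^{n-1}$, so that $G=\mu A_1+\bar\mu A_0$.

The next lemma computes these series. Computations of this kind appear in [Flajolet et al. 2005] and, closest to ours, in [Bertoin and Mallein 2024], where the growth rate $1/R$ and the constant $e^{-\kappa}$ arise as limits. We include a proof.

**LEMMA 2.** *Let $s:[0,R)\to[0,1/x)$ be the inverse of*
$$z(s)=\frac1d\int_0^s(1-xy)^{\alpha_1}(1-y)^{\alpha_0}\,\mathrm dy,\qquad R=z(1/x).$$
*Then $s$ has nonnegative Taylor coefficients at $0$, and $R=e^{-L(h)-\mu h}$. On $[0,R)$,*
$$A_i=\frac{x^is'}{d(1-x^is)},\qquad A_i'=A_i\big(dA_i+(1-d)G\big). \tag{11}$$
*In particular, $A_1(z)$ and $G(z)$ tend to infinity as $z\uparrow R$.*

PROOF. We realize the process on a random recursive tree, as in [Kürsten 2016]. Vertex $n+1$ attaches to a uniformly chosen earlier vertex. With probability $d$ it copies the value of that vertex, and otherwise it draws a fresh Bernoulli($\mu$) value. The partial sums of the values have the law of $(B_n)$.

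Cut the edge between vertices 1 and 2 in the tree on $n+1$ vertices. The size of the part containing vertex 2 evolves as a classical Pólya urn, so it is uniform on $\{1,\dots,n\}$. Given their vertex sets, the two parts are independent random recursive trees. Hence
$$nA_{i,n+1}=\sum_{j=1}^nA_{i,n+1-j}\big(dA_{i,j}+(1-d)G_j\big).$$
This is the differential system in (11), read as an identity of formal series. Together with $A_i(0)=x^i$, it determines all the coefficients.

The function $s$ is analytic along $[0,R)$ and satisfies
$$s(0)=0,\qquad s'=d(1-xs)^{-\alpha_1}(1-s)^{-\alpha_0}.$$
The right side has nonnegative coefficients as a series in $s$. By induction, $s$ has nonnegative coefficients as a series in $z$.

Define $\hat A_i=x^is'/(d(1-x^is))$. Then $\hat A_i(0)=x^i$ and
$$\frac{\hat A_i'}{\hat A_i}=d\hat A_i+\frac{s''}{s'},\qquad\frac{s''}{s'}=(1-d)(\mu\hat A_1+\bar\mu\hat A_0).$$
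Thus $\hat A_i$ has Taylor series $A_i$, and Pringsheim's theorem gives equality on $[0,R)$. Since $s'\ge d$ and $xs\to1$, both $A_1$ and $G$ diverge at $R$.

Finally, the substitution $1-xy=u^d$ gives
$$R=x^{-1-\alpha_0}\int_0^1\big(1+(x-1)u^{-d}\big)^{\alpha_0}\,\mathrm du.$$
Since $1+\alpha_0=\mu+\bar\mu/d$, this equals $e^{-L(h)-\mu h}$. □

*Upper bounds in (5).* From (11),
$$G'=G^2+d\mu\bar\mu(A_1-A_0)^2,\qquad\frac{A_1-A_0}{G}=\frac{x-1}{G_1-xs},$$
where $G_1=\mu x+\bar\mu>1$. Let $F(z)=1-G_1/G(z)$. Then $F(0)=0$ and
$$F'=G_1\left(1+\frac{d\mu\bar\mu(x-1)^2}{(G_1-xs)^2}\right).$$
Because $s$ has nonnegative coefficients, so does $F$. Also, $F$ is analytic along $[0,R)$ and tends to $1$ at $R$. By Pringsheim's theorem and monotone convergence,
$$F(Rz)=\sum_{j\ge1}f_jz^j,\qquad f_j\ge0,\qquad\sum_jf_j=1.$$
We have obtained the renewal identity
$$\sum_{n\ge0}\frac{G_{n+1}R^n}{G_1}\,z^n=\frac1{1-\sum_jf_jz^j}.$$
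The coefficient of $z^n$ on the right is the probability that a renewal process with gap distribution $(f_j)$ visits $n$. It is at most $1$, so $G_m\le G_1R^{-(m-1)}$. This says that $K_m\le K_1+(m-1)L$.

Moreover, $G_1R\le RF'(0)=f_1\le1$, which says that $K_1\le L$.

*Lower bound in (5).* Let $q=\mu+d\bar\mu$. By (11),
$$A_1'/A_1=qA_1+(1-q)A_0. \tag{12}$$
For $H=1/A_1$ this gives
$$H'=-q-(1-q)\frac{A_0}{A_1}=-q-\frac{1-q}x+\frac{(1-q)(x-1)}{x}\cdot\frac s{1-s}.$$
Hence $H(Rz)=\sum_j\eta_jz^j$ with $\eta_0=1/x$ and $\eta_j\ge0$ for $j\ge2$. The function $H$ is analytic along $[0,R)$ and tends to $0$ at $R$, so as above $\sum_j\eta_j=0$. Therefore
$$\frac{H(Rz)}{1-z}=\eta_0-\sum_{n\ge1}\Big(\sum_{j>n}\eta_j\Big)z^n=\eta_0\big(1-W(z)\big),$$
where $W(0)=0$ and $W$ has nonnegative coefficients.

It follows that the logarithmic derivative of $z\mapsto A_1(Rz)$ is
$$\frac1{1-z}+\frac{W'(z)}{1-W(z)},$$
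and every coefficient of this series is at least $1$. Compare the coefficient of $z^{m-1}$ with (12), and use $q\ge\mu$:
$$1\le R^m\big(qA_{1,m}+(1-q)A_{0,m}\big)\le\frac q\mu R^mG_m.$$
Since $q/\mu=e^\kappa$, this says that $K_m\ge mL-\kappa$. Theorem 1 is proved. □

### A.2 Properties of $L$

**LEMMA 3.** *Let $0<\mu<1$.*

(a) *For $d\in[0,1]$, $0<\theta\le1$ and $h\ge0$, we have $L(h)\le d\bar\mu\,\theta^{1-d}h+v_d(\theta)h^2/8$.*

(b) *As $h\downarrow0$,*
$$L(h)\sim\begin{cases}\mu\bar\mu h^2/(2(1-2d)),&d<1/2,\\ \mu\bar\mu h^2\log(1/h),&d=1/2,\\ C_{d,\mu}h^{1/d},&1/2<d<1.\end{cases}$$
*In the last case $L(h)\le C_{d,\mu}h^{1/d}$ for all $h\ge0$.*

(c) *For $0<d<1$, the functions $hL'/L$ and $h^2L''/L$ are bounded above and away from zero on every bounded interval $(0,h_1]$.*

PROOF. The claims for $d\in\{0,1\}$ are immediate, so let $0<d<1$. By (3), $L$ is smooth on $(0,\infty)$. By (5), $L=\lim K_n/n$ and $L\ge K_1>0$ there. Hence $L$ is convex, $K_n'/n\to L'$, and $0<L'\le\bar\mu$.

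Conditioning on $B_n$ gives
$$G_{n+1}/G_n=1+(e^h-1)\big(\mu+dK_n'(h)/n\big).$$
This ratio converges, and its limit must equal $\lim G_n^{1/n}$. We obtain the differential equation familiar from [Bryc et al. 2009; Franchini 2017]:
$$e^{L(h)+\mu h}=1+p\,(e^h-1),\qquad p=\mu+dL'(h)\in(0,1). \tag{13}$$
Equivalently, $L=dhL'+\rho$, where $\rho(h)=\log(1+p(e^h-1))-ph$. Hoeffding's lemma gives $0<\rho(h)\le h^2/8$, and also $\rho(h)\le L(h)\le h$. The derivative of $u\mapsto uL(hu^{-d})$ is $\rho(hu^{-d})$, so
$$L(h)=\theta L(h\theta^{-d})+\int_\theta^1\rho(hu^{-d})\,\mathrm du. \tag{14}$$

(a) Substitute $L(y)\le d\bar\mu y+y^2/8$ and $\rho(y)\le y^2/8$ in (14).

(b) Since $\theta$ in (a) is arbitrary, $L(h)=o(h)$ as $h\downarrow0$. Convexity gives $L'(h)\to0$, and so $\rho(h)\sim\mu\bar\mu h^2/2$. Letting $\theta\to0$ in (14) gives
$$L(h)=\int_0^1\rho(hu^{-d})\,\mathrm du=\frac{h^{1/d}}d\int_h^\infty\rho(y)\,y^{-1-1/d}\,\mathrm dy.$$
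For $d<1/2$, apply dominated convergence to the first integral. For $d=1/2$, read the claim off the second. For $d>1/2$, the second shows that $L(h)/h^{1/d}$ increases to a finite limit as $h\downarrow0$.

To find this limit, put $\epsilon=e^h-1$ and $g(y)=(1+y)^{\alpha_0}-1-\alpha_0y$. The integral in (3) equals
$$1+\frac{\bar\mu\epsilon}d+\frac{\epsilon^{1/d}}d\int_\epsilon^\infty g(y)\,y^{-2-\nu}\,\mathrm dy.$$
Here $0<\nu<1$ and $h^2=o(h^{1/d})$. So the limit is $-d^{-1}\int_0^\infty g(y)y^{-2-\nu}\,\mathrm dy$. Two integrations by parts, with $d(1+\nu)=1$, turn this into
$$\bar\mu(1-\alpha_0)\int_0^\infty y^{-\nu}(1+y)^{\alpha_0-2}\,\mathrm dy=\frac{\bar\mu\,\Gamma(1-\nu)\Gamma(1+\alpha_1)}{\Gamma(1-\alpha_0)}=C_{d,\mu}.$$
For $\mu=1/2$ this agrees, after rescaling, with the tail constant of [Guérin et al. 2024].

(c) Differentiating (13) gives
$$dL''=(1-d)\Big(p+\frac1{e^h-1}\Big)L'-p(1-p). \tag{15}$$
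Suppose $L''(h)=0$ at some $h>0$. Then $p'(h)=0$, and differentiating (15) gives $L'''(h)<0$. This contradicts convexity, so $L''>0$.

By (b), $\rho/L\to(1-2d)_+$ as $h\downarrow0$. The equation $L=dhL'+\rho$ then gives $hL'/L\to\beta=\min(2,1/d)$, and (15) gives $h^2L''/L\to\beta(\beta-1)>0$. Both functions are continuous and positive on $(0,h_1]$, so the claim follows. □

### A.3 Proof of Theorem 4

We prove this before Theorem 3, which uses (16). Work in one subset and drop the index $r$. Put $X_n=S_n-ES_n$ and let $y\ge0$.

Let $\chi$ be the affine function that agrees with $z\mapsto e^{yz}$ at the endpoints of the interval containing $Z_{n+1}-EZ_{n+1}$. If that interval is a point, take the tangent. Then $e^{yz}\le\chi(z)$ on the interval. For every real $z$ we also have
$$\chi(z)\le e^{yz+y^2\ell_{n+1}^2/8},$$
by Hoeffding's lemma inside the interval and by convexity outside it. The slope of $\chi$ is nonnegative, so (2) gives
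$$Ee^{yX_{n+1}}\le E\big[e^{yX_n}\chi(dX_n/n)\big]\le e^{y^2\ell_{n+1}^2/8}\,Ee^{y(1+d/n)X_n}.$$

Start from $y=h$ and apply this for $n=m-1,\dots,j$, which raises the parameter to $hw_j$. For $n<j$, use $X_n\le n\delta$ to bound the last expectation by $e^{yd\delta}Ee^{yX_n}$, which keeps the parameter fixed. Finish with Hoeffding's lemma for $X_1$. The result is
$$\log Ee^{hX_m}\le h\delta(j-1)d\,w_j+\frac{h^2}8\sum_{i=1}^mw_{\max(i,j)}^2\,\ell_i^2,\qquad h\ge0. \tag{16}$$
The same holds for $-X_m$ by reflection. Summing over the subsets and optimizing Markov's inequality over $h$ proves the theorem. □

### A.4 Proof of Theorem 3

Let the subsets be independent reference processes. Below, $c$ and $C$ denote positive constants that depend only on $d,\mu,t_0$, and $\asymp$ means equality up to such constants.

*Step 1: tilting.* Let $K=\sum_rK_{m_r}$, and let $h>0$ solve $K'(h)=Nt$. Then
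$$\mathcal E(t)=\sum_r\mathcal E_{m_r},\qquad\text{where }\mathcal E_m=hK_m'(h)-K_m(h).$$
Since $P[B_m=m]\ge\mu^m$, we have $Nt\ge K(h)/h\ge N(\bar\mu+h^{-1}\log\mu)$. Hence $h\le h_0=\log(1/\mu)/(\bar\mu-t_0)$.

Tilt the law of $B_m$ by $e^{hB_m}$, and let $Y_m$ be a variable with this tilted law, centered at its mean. We claim that for every $m$,
$$EY_m^4\le C(EY_m^2)^2,\qquad h^2EY_m^2\le C\mathcal E_m. \tag{17}$$

Write $\Delta(y,\eta)=K_m(y+\eta)+K_m(y-\eta)-2K_m(y)$. By (5), this differs by at most $2\kappa$ from the same expression for $mL$ when $0\le\eta\le y$. By Lemma 3(c), $L''\asymp L(h)/h^2$ on $[h/4,2h]$. So there are constants $c_1,C_1$ such that, for $0<\eta\le h/2$,
$$c_1mL(h)\frac{\eta^2}{h^2}-2\kappa\le\Delta(h,\eta)\le C_1mL(h)\frac{\eta^2}{h^2}+2\kappa.$$
By convexity we also have, for some constant $c_2>0$,
$$\mathcal E_m\ge\Delta(h/2,h/2)\ge\Delta(h/2,h/4)\ge c_2mL(h)-2\kappa.$$
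Put $b=\sqrt{(2\kappa+1)/c_1}$ and $D=\max(16b^2,\,4\kappa/c_2)$.

*Step 2: proof of (17) when $mL(h)\ge D$.* Take $\eta=bh/\sqrt{mL(h)}$, so that $\eta\le h/4$. Then $\Delta(h,\eta)\ge1$ and $\Delta(h,2\eta)\le C$. We have
$$Ee^{\eta Y_m}\,Ee^{-\eta Y_m}=e^{\Delta(h,\eta)},$$
and both factors are at least $1$ by Jensen's inequality. The same holds with $2\eta$. Therefore
$$E\cosh(\eta Y_m)\ge e^{1/2},\qquad E\cosh(2\eta Y_m)\le C.$$
The second inequality gives $E(\eta Y_m)^4\le C$. The first, with $\cosh y-1\le|y|\cosh y$ and the Cauchy–Schwarz inequality, gives $E(\eta Y_m)^2\ge c$. Finally,
$$h^2EY_m^2\le Ch^2/\eta^2\le CmL(h)\le C\mathcal E_m.$$

*Step 3: proof of (17) when $mL(h)<D$.* The variable $U=(B_m-m\mu)/\sqrt{V_m}$ has mean $0$ and variance $\mu\bar\mu$. By (10) and (16) with $j=1$,
$$Ee^{yU}\le e^{y^2/4}\qquad\text{for all real }y.$$
So $EU^4\le C$, and Hölder's inequality gives $EU_+=E|U|/2\ge c$. With $y_0=h\sqrt{V_m}$, inequality (5) gives
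$$y_0\,EU_+\le Ee^{y_0U}=e^{K_m(h)}\le e^D,$$
so $y_0\le C$.

For $0\le y\le y_0$, the law of $U$ tilted by $e^{yU}$ therefore has a bounded fourth moment and a bounded mean $a$. Its variance is bounded below, because
$$(\mu\bar\mu)^2\le\big(E(U-a)^2\big)^2\le E\big[(U-a)^2e^{yU}\big]\,E\big[(U-a)^2e^{-yU}\big],$$
and both the last factor and $Ee^{yU}$ are at most $C$. Hence $K_m''\asymp V_m$ on $[0,h]$ and $EY_m^4\le CV_m^2$. Since $EY_m^2=K_m''(h)$ and $\mathcal E_m=\int_0^hyK_m''(y)\,\mathrm dy\asymp h^2V_m$, claim (17) follows.

*Step 4: conclusion.* Let $Y$ be the sum of independent variables $Y_{m_1},\dots,Y_{m_k}$, and put $\sigma^2=EY^2$. By (17),
$$EY^4\le C\sigma^4,\qquad h\sigma\le C\sqrt{\mathcal E(t)}.$$
As in Step 3, $EY_+\ge c\sigma$, so $P[Y\ge0]\ge(EY_+)^2/\sigma^2\ge c$. Chebyshev's inequality then gives $P[0\le Y\le C\sigma]\ge c/2$ for a large enough $C$. Undoing the tilt,
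$$P[HE-GE\ge t]=e^{-\mathcal E(t)}\,E\big[e^{-hY}\mathbf 1_{\{Y\ge0\}}\big]\ \ge\ \frac c2\,\exp\Big(-\mathcal E(t)-C\sqrt{\mathcal E(t)}\Big).\qquad\square$$
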